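# Note on the probability that sorting solves the one-dimensional Gromov–Wasserstein problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliced Gromov–Wasserstein methods match two samples on the line by sorting them. Beinert, Heiss and Steidl showed that sorting can be suboptimal and asked how likely it is to be optimal. We answer this question for the costs $|x-x'|^\alpha$. For two samples from the same positive continuous density on a compact interval, the probability tends to $0$ if $\alpha\le 3/5$ and to $1$ if $\alpha>3/5$, and we find the rate in the second case. Gaussian samples have the same threshold, and a second transition occurs at exponential tails.

---

The Gromov–Wasserstein (GW) distance [1] compares two datasets through their internal distances. It is used in machine learning when the datasets share no ambient space, for instance to align word embeddings [2] or to train generative models [3]. Its computation is NP-hard in general [4]. The *sliced* GW method [5] avoids this cost by projecting the data onto lines and matching the projected points in increasing or in decreasing order.

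The method rested on the claim that one of these two matchings is always optimal. Beinert, Heiss and Steidl [6] disproved the claim for every cost $|x-x'|^\alpha$, $\alpha>0$. They observed that sorting is nevertheless often optimal in experiments, and left its probability of success as an open problem.

The closest results concern $\alpha=2$. Monotone couplings are optimal between symmetric densities [7], and between certain measures with two components [8, Section 3.3.3]. For a given pair of point sets, [9] derives a condition for sorting to be optimal from a dual problem. Sharper conditions, and stability under sampling, are listed as open in [8, Section 1.3]. We know of no earlier result that determines the limiting probability, even for uniform samples.

An optimal monotone coupling of the two populations does not settle the question. Sorting must beat all $n!$ permutations of the samples, including those that move only three points. We show that such small changes decide the answer for compactly supported laws, and that the extreme points of the samples can decide it for unbounded ones.

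Definition 1 states the problem, and Example 3 shows where the exponent $3/5$ comes from. Theorem 5 is the main result. Its proof uses a local obstruction to sorting (Lemma 6) and a certificate of global optimality (Lemma 7). Remark 8 discusses the scope of the theorem, and Example 9 applies it to pairs of different symmetric laws.

**Definition 1 (GW assignment problem on the line, [6]).** Fix $\alpha>0$ and put $f(u)=|u|^\alpha$. Given $x_1<\dots<x_n$ and $y_1<\dots<y_n$, the problem is to minimize
$$\sum_{i,k}\big(f(x_i-x_k)-f(y_{\sigma(i)}-y_{\sigma(k)})\big)^2 \tag{1}$$
over permutations $\sigma$. Equivalently, one maximizes
$$F(\sigma)=\sum_{i,k}f(x_i-x_k)\,f(y_{\sigma(i)}-y_{\sigma(k)}).$$
Let the $x_i$ and $y_i$ be the order statistics of two independent i.i.d. samples from laws $\mu$ and $\nu$. Define
$$p_n=\mathbb P\big(F\text{ is maximized by the identity or by the reversal } i\mapsto n+1-i\big).$$

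We call a law *regular* if its support is an interval and it has a bounded density that is continuous and positive in the interior of that interval. Throughout, $\mu$ and $\nu$ are regular, with quantile functions $Q_\mu,Q_\nu$, and $n$ is large. The positive constants $c,C$ depend only on $\alpha,\mu,\nu$ and may change from line to line. The gaps are denoted $a_i=x_{i+1}-x_i$ and $b_i=y_{i+1}-y_i$.

**Remark 2.** We record three elementary facts.

1. Reflecting the second sample interchanges the identity and the reversal. The probability $p_n$ is unchanged by an invertible affine map of either law.

2. If $\sigma'$ is obtained from $\sigma$ by exchanging the images of $i$ and $j$, then
$$F(\sigma)-F(\sigma')=2\sum_{k\ne i,j}\big[f(x_j-x_k)-f(x_i-x_k)\big]\big[f(y_{\sigma(j)}-y_{\sigma(k)})-f(y_{\sigma(i)}-y_{\sigma(k)})\big]. \tag{2}$$

3. For $\alpha\le2$ the GW objective is concave on the set of couplings [8, Proposition 1.6], so it is minimized at a permutation. In that range $p_n$ is also the probability that sorting is optimal among all couplings of the two empirical measures.

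**Example 3 (A tight triple).** Suppose three consecutive points have gaps $(\varepsilon,2\varepsilon)$ in the first sample, and the points of the same ranks have gaps $(2\varepsilon,\varepsilon)$ in the second. Reverse this triple. By (2), its middle point contributes a gain of $2(2^\alpha-1)^2\varepsilon^{2\alpha}$, while each distant point contributes a loss of order $\varepsilon^2$.

Heuristically, about $n(n\varepsilon)^4$ such triples occur, so the tightest has $\varepsilon\approx n^{-5/4}$. Its gain $\varepsilon^{2\alpha}$ exceeds the total loss $n\varepsilon^2$ when $\alpha<3/5$. The proof below makes this count rigorous and rules out every other rearrangement.

To allow $\mu\neq\nu$, we need a condition on the populations.

**Definition 4 (Stable pairs).** For a coupling $\pi$ of $\mu$ and $\nu$, let
$$\mathcal F(\pi)=\iint f(x-x')f(y-y')\,d\pi(x,y)\,d\pi(x',y').$$
For $U$ uniform on $(0,1)$, let $\pi^+$ and $\pi^-$ be the laws of $(Q_\mu(U),Q_\nu(U))$ and $(Q_\mu(U),Q_\nu(1-U))$. Then $\pi^+$ is carried by the graph of $T_0=Q_\nu\circ Q_\mu^{-1}$. For $\alpha>1/2$ and laws with all moments finite, put
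$$g(s,t)=\int f'(s-x)\,f'(t-y)\,d\pi^+(x,y).$$
For a continuous increasing map $T$ and $u\ne v$, define the curved triangle
$$\Delta_T(u,v)=\{(s,T(s')):\ u<s<s'<v\ \text{ or }\ v<s'<s<u\}.$$
A compactly supported pair $(\mu,\nu)$ is *stable* if both of the following hold.

- Every maximizer of $\mathcal F$ is $\pi^+$ or $\pi^-$.
- If $\pi^+$ is a maximizer, then $\iint_{\Delta_{T_0}(u,v)}g>0$ for all $u\neq v$ in the support of $\mu$. If $\pi^-$ is a maximizer, the same holds after reflecting $\nu$.

The function $g$ is continuous. Indeed, the densities are bounded and $2\alpha-2>-1$, so $s\mapsto f'(s-\cdot)$ is continuous into $L^2(\mu)$ and into $L^2(\nu)$. Also $g>0$ on the graph of $T_0$, because there the two factors of the integrand have the same sign.

**Theorem 5 (Probability that sorting is optimal).** Let $\mu,\nu$ be regular.

**(a)** If $\alpha\le3/5$, then $p_n\to0$.

**(b)** Let $\alpha>3/5$ and let $(\mu,\nu)$ be stable. This holds whenever $\mu$ has compact support and $\nu$ is an affine image of $\mu$. Then
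$$c\,n^{-\gamma}\le 1-p_n\le n^{-\gamma}(\log n)^{C},\qquad \gamma=\frac{5\alpha-3}{1-\alpha},\qquad\text{if }\alpha<1,$$
$$e^{-Cn}\le1-p_n\le e^{-cn}\qquad\text{if }\alpha\ge1.$$

**(c)** If the supports are compact and neither $\pi^+$ nor $\pi^-$ maximizes $\mathcal F$, then $p_n\le e^{-cn}$.

**(d)** Let $\alpha>3/5$ and let $\mu=\nu$ have density proportional to $e^{-|x|^\beta}$. Then $p_n\to1$ if $\beta>1$, and $p_n\to0$ if $0<\beta<1$. If $\beta=1$, then $0<\liminf p_n\le\limsup p_n<1$.

In particular, for uniform samples and for Gaussian samples, $p_n\to1$ exactly when $\alpha>3/5$.

We use the standard representation of order statistics [10]:
$$x_j=Q_\mu(\Gamma_j/\Gamma_{n+1}),\qquad \Gamma_j=E_0+\dots+E_{j-1},$$
where the $E_j$ are independent standard exponentials. Primed variables refer to the second sample. Barred variables refer to a reflected sample, so that $\bar E_j=E_{n-j}$. For $\alpha<1$, put
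$$Z_i=\sum_{k<i}\big[(\Gamma_i-\Gamma_k)(\Gamma'_i-\Gamma'_k)\big]^{\alpha-1}+\sum_{k>i+2}\big[(\Gamma_k-\Gamma_{i+2})(\Gamma'_k-\Gamma'_{i+2})\big]^{\alpha-1},$$
with $1\le k\le n$. This variable is independent of $(E_i,E_{i+1},E'_i,E'_{i+1})$. Since $\mathbb E\,\Gamma_j^{\alpha-1}\le Cj^{\alpha-1}$,
$$\mathbb E Z_i\le C\Lambda_n,\qquad \Lambda_n=\sum_{j=1}^nj^{2\alpha-2}. \tag{3}$$

**Lemma 6 (Local obstruction).** Let $\alpha<1$. There are a constant $\theta\in(0,1)$ and an event of probability at least $1-e^{-cn}$ on which the following holds. If some $i\in[n/3,2n/3]$ satisfies
$$E_i\le\theta E_{i+1},\qquad E'_{i+1}\le\theta E'_i,\qquad (E_{i+1}E'_i)^{1-\alpha}Z_i\le\theta,$$
then the identity does not maximize $F$.

*Proof.* By regularity and Chernoff bounds for the $\Gamma_j$, with probability at least $1-e^{-cn}$ we have $a_j\ge cE_j/n$ for all $j$ and $a_j\le CE_j/n$ for $n/4\le j\le3n/4$, and likewise for $b_j$.

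Put $u=x_{i+2}-x_i$ and $v=y_{i+2}-y_i$. For small $\theta$, the first two conditions give
$$a_i\le a_{i+1}/2,\qquad b_{i+1}\le b_i/2,\qquad n^2uv\le CE_{i+1}E'_i .$$
Apply (2) to the exchange of $i$ and $i+2$. The term $k=i+1$ equals
$$(a_{i+1}^\alpha-a_i^\alpha)(b_{i+1}^\alpha-b_i^\alpha)\le-c(uv)^\alpha.$$
By the mean value theorem, the other terms sum to at most $Cuv\,n^{2-2\alpha}Z_i$. Hence
$$F(\mathrm{id})-F(\sigma')\le(uv)^\alpha\big(-c+C(E_{i+1}E_i')^{1-\alpha}Z_i\big),$$
which is negative for small $\theta$. ∎

We next prepare the certificate, and assume $\alpha>3/5$. If $\alpha<1$, set
$$\tau=\big(n^{-1}\log^7n\big)^{1/(1-\alpha)},$$
so that $\sqrt\tau\le1/n$. Call the samples *well spaced* if:

- **(W1)** every interval of length $h$ contains at most $C_0nh+\log^2n$ points of each sample;
- **(W2)** $\max(a_ib_i,\,a_{i+1}b_{i+1})\ge\tau$ for all $i$, both before and after reflecting the second sample.

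Here $C_0$ is twice a common bound on the densities. If $\alpha\ge1$, set $\tau=0$ and regard all samples as well spaced.

Condition (W1) fails with probability at most $e^{-c\log^2n}$. This follows from Bernstein's inequality and a union bound over the intervals between quantiles of levels $j/n$.

For (W2), each gap is at least a constant times the corresponding uniform spacing. Two uniform spacings have joint density at most $n^2$, and the set $\{(u,v)\in[0,1]^2:uv<z\}$ has area $z\log(e/z)$. So a given $i$ violates (W2) with probability at most $Cn^4\tau^2\log^2n$. Summing over $i$ gives, for $\alpha<1$,
$$\mathbb P(\text{not well spaced})\le Cn^5\tau^2\log^2n\le n^{-\gamma}(\log n)^C. \tag{4}$$

We use the following notation.

- $\pi_\sigma$ is the uniform probability measure on the points $(x_i,y_{\sigma(i)})$.
- $\|\pi-\pi'\|_\square$ is the supremum of $|\pi(I\times I')-\pi'(I\times I')|$ over intervals $I,I'$.
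- $T:[x_1,x_n]\to[y_1,y_n]$ is the piecewise linear map with $T(x_i)=y_i$.
- $g_L$ is defined like $g$, with the integral restricted to $|s-x|<L$ and $|t-y|<L$.
- $\kappa$ is the infimum, over $u\neq v$ in $[x_1,x_n]$, of the mean value of $g_L$ on $\Delta_T(u,v)$.

**Lemma 7 (Certificate of global optimality).** Let $\alpha>3/5$. Suppose the samples are well spaced and have diameter at most $L$, where $1\le L\le4\log n$. Let $\sigma$ maximize $F$, and put
$$\delta=\max\big(\|\pi_\sigma-\pi^+\|_\square,\ \|\pi_{\rm id}-\pi^+\|_\square\big).$$
There is a constant $C_1$ such that $\sigma=\mathrm{id}$ whenever
$$\kappa>C_1\big(L^{2\alpha}\delta^{1/10}+\log^{-4}n\big).$$

*Proof.* Suppose $\sigma\ne\mathrm{id}$, and let $J$ be the set of indices that it moves.

*Step 1: the size of a permutation.* Put
$$D(s,t)=n\,(\pi_{\rm id}-\pi_\sigma)\big((-\infty,s]\times(-\infty,t]\big).$$
For $s<s'$, the value $D(s,T(s'))$ counts the $i$ with $x_i\le s$ and $x_{\sigma(i)}>s'$. For $s'<s$, it counts the $i$ with $x_{\sigma(i)}\le s'$ and $x_i>s$. Thus, almost everywhere, $D$ is the sum over $i\in J$ of the indicators of $\Delta_T(x_i,x_{\sigma(i)})$. Consequently
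$$D\ge0,\qquad \iint D>0,\qquad \iint g_LD\ge\kappa\iint D. \tag{5}$$
The measures $\pi_{\rm id}$ and $\pi_\sigma$ have the same marginals. Integration by parts therefore gives Hoeffding's identity [11]: for Lipschitz $\phi,\psi$,
$$n\int\phi(x)\psi(y)\,d(\pi_{\rm id}-\pi_\sigma)=\iint\phi'(s)\psi'(t)D(s,t)\,ds\,dt. \tag{6}$$

*Step 2: separation of scales.* Let $\phi_h(u)=\min(|u|,h)$. Define a measure on $(0,L]$ by
$$m(dh)=\alpha(1-\alpha)h^{\alpha-2}\,dh+\alpha L^{\alpha-1}\,\mathrm{Dirac}_L(dh).$$
It satisfies $m([u,L])=\alpha u^{\alpha-1}$. This gives the Pólya-type representation
$$f(u)=\int\phi_h(u)\,m(dh),\qquad |u|\le L.$$
The measure is positive for $\alpha\le1$. For $\alpha\ge1$ its total variation is at most $2\alpha L^{\alpha-1}$.

With $M=m\otimes m$, we have
$$F(\sigma)=\int\sum_{i,k}\phi_h(x_i-x_k)\,\phi_{h'}(y_{\sigma(i)}-y_{\sigma(k)})\,dM(h,h').$$
Write $F=F_1+F_2$, where $F_1$ is the integral over $R=\{hh'\ge\tau\}$ and $F_2$ is the integral over $R^c$. If $\alpha\ge1$, then $F_2=0$.

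If $\alpha<1$, then $\int_{[\tau/L,L]}h^{1-\alpha}dm\le C\log n$, and $\int_{h<u}h\,dm\le\min(u,L)^\alpha$ for all $u>0$. Integrating first in $h'$, we obtain
$$M(R)\le C\tau^{\alpha-1}\log n,\qquad \int_{R^c}hh'\,dM\le\int h\min(\tau/h,L)^\alpha\,dm\le C\tau^\alpha\log n. \tag{7}$$

*Step 3: coarse scales.* For a probability measure $\pi$, define
$$G^{h,h'}_\pi(s,t)=\int\phi_h'(s-x)\,\phi_{h'}'(t-y)\,d\pi(x,y),\qquad G_\pi=\int_RG_\pi^{h,h'}\,dM.$$
A symmetric bilinear form satisfies $B(\pi,\pi)-B(\pi',\pi')=B(\pi-\pi',\pi+\pi')$. Combined with (6), this gives the exact identity
$$F_1(\mathrm{id})-F_1(\sigma)=n\iint\big(G_{\pi_{\rm id}}+G_{\pi_\sigma}\big)D. \tag{8}$$

We claim that, for $\pi\in\{\pi_{\rm id},\pi_\sigma\}$,
$$\sup|G_\pi-g_L|\le C\big(L^{2\alpha}\delta^{1/10}+\log^{-4}n\big). \tag{9}$$
By Fubini's theorem, $g_L$ is the integral of $G^{h,h'}_{\pi^+}$ against $M$ over all of $(0,L]^2$. Each $G_\pi^{h,h'}(s,t)$ is a signed sum of the masses of four $h\times h'$ rectangles. Hence $|G_\pi^{h,h'}-G_{\pi^+}^{h,h'}|\le4\delta$, which proves (9) for $\alpha\ge1$.

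For $\alpha<1$, the bounded densities and (W1) also give
$$|G^{h,h'}_{\pi^+}|\le C\min(h,h'),\qquad |G^{h,h'}_{\pi}|\le C\min(h,h')+n^{-1}\log^2n .$$
Since $\min(h,h')\le\sqrt\tau$ on $R^c$, it follows that
$$|G_\pi-g_L|\le C\int\min(\delta,h,h')\,dM+\frac{\log^2n}{n}M(R)+C\int\min(\sqrt\tau,h,h')\,dM.$$
The middle term is at most $C\log^{-4}n$ by (7). For the other two, use $\min(z,h,h')\le z^{1/10}(hh')^{9/20}$ and $\int h^{9/20}dm\le CL^\alpha$. As $\sqrt\tau\le1/n$, this proves (9).

Combining (5), (8) and (9),
$$F_1(\mathrm{id})-F_1(\sigma)\ge n\Big(2\kappa-C\big(L^{2\alpha}\delta^{1/10}+\log^{-4}n\big)\Big)\iint D. \tag{10}$$

*Step 4: fine scales, for $\alpha<1$.* Call the gap $i$ *crossed* if $\sigma$ does not preserve $\{1,\dots,i\}$. In that case $D\ge1$ on $(x_i,x_{i+1})\times(y_i,y_{i+1})$, a rectangle of area $a_ib_i$.

No crossed gap is isolated. Otherwise $\sigma$ would exchange $i$ and $i+1$ and preserve the sets of smaller and of larger indices. The two brackets in every term of (2) would then have opposite signs, so undoing the exchange would increase $F$.

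Hence every maximal run of crossed gaps has length $r\ge2$. Such a run accounts for at most $r+1$ elements of $J$. By (W2), at least $\lfloor r/2\rfloor\ge(r+1)/4$ of its rectangles have area at least $\tau$. Therefore
$$\iint D\ge\tau|J|/4. \tag{11}$$

Since $\phi_h(u)=h-(h-|u|)_+$, the value $F_2(\sigma)$ differs by a quantity independent of $\sigma$ from
$$\sum_{i,k}W\big(|x_i-x_k|,\,|y_{\sigma(i)}-y_{\sigma(k)}|\big),\qquad W(u,v)=\int_{R^c}(h-u)_+(h'-v)_+\,dM.$$
By (7), $0\le W\le C\tau^\alpha\log n$. Also $W(u,v)=0$ unless $\min(u,v)<\sqrt\tau\le1/n$. By (W1), each index thus occurs in at most $C\log^2n$ nonzero terms. The terms with $i,k\notin J$ are the same for $\sigma$ and for the identity. Using (11), we get
$$F_2(\sigma)-F_2(\mathrm{id})\le C|J|\tau^\alpha\log^3n\le Cn\log^{-4}n\iint D.$$

For large $C_1$, this bound and (10) give $F(\mathrm{id})>F(\sigma)$, a contradiction. ∎

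*Proof of Theorem 5.*

**Part (a).** Let $t=n^{-1/2}(\log n)^{-1/4}$. For even $i\in[n/3,2n/3]$, consider the independent events
$$B_i=\{E_i\le\theta E_{i+1},\ \ E'_{i+1}\le\theta E'_i,\ \ E_{i+1}E'_i\le t\}.$$
Conditioning on $E_{i+1}=z$ and $E_i'=z'$ gives
$$\mathbb P(B_i)\ge c\iint_{[0,1]^2}zz'\,\mathbf 1_{\{zz'\le t\}}\,dz\,dz'\ge ct^2\log(1/t).$$
The number $N$ of events that occur is binomial with mean at least $c\sqrt{\log n}$. So $N/\mathbb EN\to1$ in probability.

Let $N'$ count the $i$ for which $B_i$ occurs and $t^{1-\alpha}Z_i>\theta$. By independence, Markov's inequality, (3) and $\alpha\le3/5$,
$$\mathbb EN'/\mathbb EN\le Ct^{1-\alpha}\Lambda_n\le Ct^{2/5}n^{1/5}=C(\log n)^{-1/10}.$$
Thus $N>N'$ with probability tending to $1$, and then Lemma 6 excludes the identity. The same argument applied to the reflected sample excludes the reversal.

**Part (c).** Let $\mu',\nu'$ be any compactly supported laws, possibly with atoms, for which neither monotone coupling maximizes $\mathcal F$. Consider samples in a fixed bounded interval whose empirical measures converge weakly to $\mu',\nu'$.

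The two sorted matchings converge to the two monotone couplings. Every coupling $\pi$ of $\mu',\nu'$ is a weak limit of measures $\pi_\sigma$: approximate $\pi$ by uniform measures on $n$ points, and match each coordinate monotonically to the corresponding sample. Since $\mathcal F$ is weakly continuous, sorting eventually fails along the sequence.

It follows that, for large $n$, sorting fails whenever the empirical measures lie in a fixed small neighborhood of $(\mu',\nu')$. Taking $(\mu',\nu')=(\mu,\nu)$ and applying the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [12] proves (c).

**Part (b), affine images are stable.** By Remark 2 we may take $\nu=\mu$. Up to an additive constant, $\mathcal F(\pi)$ equals
$$-\tfrac12\iint\big(f(x-x')-f(y-y')\big)^2d\pi\,d\pi.$$
So every maximizer is carried by the graph of an isometry, and is $\pi^+$ or $\pi^-$. The latter occurs only if $\mu$ is symmetric, in which case reflection returns us to the same pair. Finally, $T_0$ is the identity and $g$ is symmetric, so
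$$\iint_{\Delta_{T_0}(u,v)}g=\tfrac12\,\|f(u-\cdot)-f(v-\cdot)\|^2_{L^2(\mu)}>0.$$

**Part (b), upper bounds on $1-p_n$.** Fix $L\ge1$ larger than the lengths of both supports. Then $g_L=g$ on their product.

There are $\varepsilon,\kappa_0>0$ such that $\sup|T-T_0|\le\varepsilon$ implies $\kappa\ge\kappa_0$. To see this, choose $r$ and $\varepsilon$ so small that every triangle with $|u-v|\le r$ lies in a neighborhood of the graph of $T_0$ on which $g\ge c$. For $|u-v|\ge r$, the integral of $g$ over $\Delta_{T_0}(u,v)$ is bounded below by a positive constant, by stability and compactness. Replacing $T_0$ by $T$ changes this integral by $O(\varepsilon)$, and all the triangles have bounded area. Decreasing $\varepsilon$ gives the assertion.

Choose $\delta_0>0$ with $C_1L^{2\alpha}\delta_0^{1/10}<\kappa_0/2$. Suppose both empirical distribution functions are uniformly within $\eta$ of the true ones. If $\eta$ is small and $n$ is large, then $\sup|T-T_0|\le\varepsilon$, because the quantile functions are uniformly continuous. Also $\|\pi_{\rm id}-\pi^+\|_\square\le\delta_0$. Both statements hold after reflection as well.

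Moreover, for small $\eta$ and large $n$, every maximizer $\sigma$ of $F$ has $\pi_\sigma$ within $\delta_0$ of a maximizer of $\mathcal F$. If not, take counterexamples with $\eta\to0$ and $n\to\infty$ along which $\pi_\sigma$ converges weakly to a coupling $\pi$. Comparison with the sorted matchings gives $\mathcal F(\pi)\ge\max\mathcal F(\pi^\pm)$, so $\pi$ is a maximizer. Its marginals are continuous, so the convergence holds in $\|\cdot\|_\square$. This is a contradiction.

By stability, the nearby maximizer is $\pi^+$ or $\pi^-$. After reflection if necessary, Lemma 7 shows that $\sigma$ is a sorted matching whenever the samples are well spaced. The DKW inequality gives
$$1-p_n\le4e^{-2n\eta^2}+\mathbb P(\text{not well spaced}).$$
The last term is zero for $\alpha\ge1$ and is bounded by (4) for $\alpha<1$.

**Part (b), lower bounds on $1-p_n$.** Let $\alpha\ge1$. By [6, Proposition 1], there are two finite sets of equal size for which neither sorted matching is optimal. Map them affinely into the interiors of the supports, and let $\mu',\nu'$ be their uniform measures. Assign the unsorted observations to the atoms as evenly as possible. With probability at least $e^{-Cn}$, every observation falls in a fixed small neighborhood of its atom. Sorting then fails, by the proof of (c).

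Let $3/5<\alpha<1$. For even $i\in[n/3,2n/5]$, let $H'_i$ be the event
$$E'_{i+1}\le\theta E'_i\le\theta,\qquad \bar E'_{i+1}\le\theta\bar E'_i\le\theta,\qquad \max(Z_i,\bar Z_i)\le K\Lambda_n,$$
where $\bar Z_i$ is computed after reflecting the second sample. The first two conditions involve four distinct exponentials. By (3), a large constant $K$ gives $\mathbb P(H_i')\ge c$. The event $H_i'$ is independent of $(E_i,E_{i+1})$.

Put $t=(\theta/(K\Lambda_n))^{1/(1-\alpha)}$ and
$$H_i=H_i'\cap\{E_i\le\theta E_{i+1},\ E_{i+1}\le t\}.$$
On $H_i$, apart from an exponentially unlikely event, Lemma 6 excludes both sorted matchings. We have $\mathbb P(H_i)\ge ct^2$ and $\mathbb P(H_i\cap H_j)\le t^4$ for $i\ne j$. Since $\Lambda_n\asymp n^{2\alpha-1}$, we also have $nt^2\asymp n^{-\gamma}\to0$. Bonferroni's inequality yields
$$1-p_n\ge cnt^2-n^2t^4-2e^{-cn}\ge c'n^{-\gamma}.$$

**Part (d), tail notation.** Put $\ell=(\log n)^{1/\beta}$ and $Q=Q_\mu$. The usual Mills ratio estimates give
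$$|Q(p)|\sim(\log(1/p))^{1/\beta},\qquad pQ'(p)\sim|Q(p)|^{1-\beta}/\beta\qquad(p\to0). \tag{12}$$

**Part (d), failure for $\beta\le1$.** Let $w=\ell^{1-\beta}/\beta$. Fix $i$ and put $j=n+1-i$. By (12), $x_j/\ell\to1$ and $x_i/\ell\to-1$ in probability. Also, jointly for finitely many $i$,
$$\Big(\frac{x_i+x_j}{w},\frac{y_i+y_j}{w}\Big)\ \Rightarrow\ (V_i,V_i')=\Big(\log\frac{\Gamma_i}{\bar\Gamma_i},\ \log\frac{\Gamma'_i}{\bar\Gamma'_i}\Big),$$
where the four sequences of partial sums are independent.

Apply (2) with $\sigma=\mathrm{id}$. If $|x_k|\le\ell/2$, the mean value theorem gives
$$f(x_j-x_k)-f(x_i-x_k)=\alpha\ell^{\alpha-1}(x_i+x_j-2x_k)\,\zeta_k.$$
With probability tending to $1$, the factors $\zeta_k$ are uniformly bounded, and they tend to $1$ uniformly over $|x_k|\le\sqrt\ell$. The same holds for $y$. The indices with $\max(|x_k|,|y_k|)>\ell/2$ form a fraction $O(n^{-c})$, and each contributes at most a power of $\log n$. Those in the intermediate range are negligible because $\mu$ has a finite second moment.

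The sample means tend to $0$, and $n^{-1}\sum x_ky_k$ tends to the variance of $\mu$. For $\beta<1$ we have $w\to\infty$. For $\beta=1$ we have $w=1$ and the variance is $2$. Hence, jointly for finitely many $i$,
$$\frac{F(\mathrm{id})-F(\sigma')}{2n\alpha^2\ell^{2\alpha-2}w^2}\ \Rightarrow\ \begin{cases}V_iV'_i,&\beta<1,\\ V_iV_i'+8,&\beta=1.\end{cases}$$
Reflecting the second sample replaces $V_i'$ by $-V_i'$.

For $\beta=1$, the event $\{V_1V_1'<-8,\ V_2V_2'>8\}$ has positive probability and excludes both sorted matchings. So $\limsup p_n<1$.

For $\beta<1$, each event $\{V_iV_i'<0\}$ has probability $1/2$, so infinitely many occur with probability at least $1/2$. By the Hewitt–Savage law this probability is $1$. Therefore
$$\limsup_n\mathbb P(\text{the identity is optimal})\le\inf_K\mathbb P(V_iV_i'\ge0\text{ for all }i\le K)=0.$$
The same holds for the reversal, so $p_n\to0$.

**Part (d), success for $\beta\ge1$.** We verify the hypothesis of Lemma 7 with $L=4\ell$, in three steps.

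*Step 1: the map $T$ is close to the identity.* Let $\mathcal E_K$ be the event that, for both samples and both of their reflections, the uniform order statistics $U_i$ satisfy
$$|\log(nU_i/i)|\le Ki^{-1/3}\qquad(i\le\lceil n/2\rceil).$$
The four families of partial sums use disjoint exponentials, and $n^{1/3}\log(\Gamma_{n+1}/n)\to0$ in probability. Thus
$$\liminf_n\mathbb P(\mathcal E_K)\ge\mathbb P(\xi<K)^4,\qquad \xi=\sup_{i\ge1}i^{1/3}|\log(\Gamma_i/i)|.$$

By the law of the iterated logarithm, $\xi<\infty$ almost surely. Also $\mathbb P(\xi<K)>0$ for every $K>0$. Indeed, for large $k$, the variable $\sup_{j}|\Gamma_{k+j}-\Gamma_k-j|/(k+j)^{2/3}$ is as small as desired with probability at least $1/2$. Independently, the first $k$ exponentials are as close to $1$ as desired with positive probability.

By (12), $pQ'(p)\le C$ for $p\le3/4$. On $\mathcal E_K$ and for large $n$, all sample points lie in $[-2\ell,2\ell]$, and the following bounds hold with $C$ independent of $K$.

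- For $i\le2\sqrt n$: $\ |x_i|\ge\ell/3$, $\ |x_i-y_i|\le CKi^{-1/3}\ell^{1-\beta}$, and $x_{2i}-x_i\le C(1+K)$.
- For $\sqrt n\le i\le\lceil n/2\rceil$: $\ |x_i-y_i|\le CKn^{-1/6}$.

The same bounds hold at the upper end. Put $e(s)=|T(s)-s|$. Summing over dyadic blocks of indices in the two tails gives
$$\varepsilon_n:=\sup e+\int_{x_1}^{x_n}\frac{\ell\,e(s)}{1+|s|}\,ds\le CK(1+K)\ell^{1-\beta}+o(1). \tag{13}$$

*Step 2: if $\varepsilon_n$ is below a small constant, then $\kappa\ge c\ell^{-3}$.* Let $\Phi(s)=f(s-\cdot)\in L^2(\mu)$ and $\rho(s)=(1+|s|)^{\alpha-1}$. Then $g(s,t)=\langle\Phi'(s),\Phi'(t)\rangle$.

The map $\Phi'/\rho$ is continuous and never zero. It tends in $L^2(\mu)$ to the constants $\pm\alpha$ as $s\to\pm\infty$, by dominated convergence on $\{|z|\le|s|/2\}$ and the decay of the density elsewhere. It is therefore uniformly continuous, with norm bounded above and below. So there is $r\in(0,1)$ with
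$$\|\Phi'(s)\|\le C\rho(s),\qquad g(s,t)\ge c\rho(s)^2\quad\text{for }|s-t|\le2r. \tag{14}$$

We also have
$$d(u,v):=\|\Phi(u)-\Phi(v)\|\ge c\max(\rho(u),\rho(v))\quad\text{for }|u-v|\ge r. \tag{15}$$
It suffices to check (15) along sequences of four kinds.

- If both points stay bounded, use continuity and injectivity of $\Phi$.
- If only one, say $v$, tends to infinity, then $d(u,v)\ge c|v|^\alpha$.
- If both tend to infinity with the same sign, then $|f(v-z)-f(u-z)|\ge cr\max(\rho(u),\rho(v))$ for $|z|\le1$.
- If they do so with opposite signs, the derivative in $z$ of this difference has constant sign and modulus at least $c\max(\rho(u),\rho(v))$ on $[-1,1]$.

On $[-2\ell,2\ell]$ we have $\rho^2\ge c/\ell$. If $\varepsilon_n\le r$, then (14) shows that $g\ge c/\ell$ on every triangle with $|u-v|\le r$. For $|u-v|\ge r$, write
$$\iint_{\Delta_T(u,v)}g=\int_u^v\big\langle\Phi'(s),\Phi(Tv)-\Phi(Ts)\big\rangle\,ds$$
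$$=\tfrac12d(u,v)^2+\big\langle\Phi(v)-\Phi(u),\Phi(Tv)-\Phi(v)\big\rangle-\int_u^v\big\langle\Phi'(s),\Phi(Ts)-\Phi(s)\big\rangle\,ds.$$

By (14) and (15), the second term has modulus at most $C\varepsilon_nd(u,v)^2$. The integrand of the third has modulus at most $C\rho(s)^2e(s)$. For $s$ between $u$ and $v$,
$$\rho(s)^2\le \frac{C\ell}{1+|s|}\max(\rho(u),\rho(v))^2.$$
For $\alpha\ge1$ this holds because $\rho$ increases with $|s|$, and for $\alpha<1$ because $2-2\alpha\le1$. So the third term also has modulus at most $C\varepsilon_nd(u,v)^2$.

For small $\varepsilon_n$, the integral of $g$ over the triangle is thus at least $d(u,v)^2/4\ge c/\ell$. The area of the triangle is at most $16\ell^2$. Finally, $|g-g_L|=O(n^{-c})$ on $[-2\ell,2\ell]^2$, since the truncation removes only points with $|x|\ge2\ell$. This proves $\kappa\ge c\ell^{-3}$.

*Step 3: every maximizer is polynomially close to a monotone coupling.* Work on $\mathcal E_K$, with $K$ fixed. We may assume that the sample means, and the uniform errors of the empirical distribution functions, are at most $n^{-1/3}$ in modulus. This has probability tending to $1$.

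By Step 1 and the Hölder continuity of $f$, the sum (1) is $O(n^{2-c})$ at the identity, and hence at every maximizer $\sigma$ of $F$. The map $z\mapsto z^{2/\alpha}$ is Hölder on $[0,(4\ell)^\alpha]$, with constant at most a power of $\log n$. With a smaller $c$, we get
$$\sum_{i,k}\big((x_i-x_k)^2-(y_{\sigma(i)}-y_{\sigma(k)})^2\big)^2=O(n^{2-c}).$$

Let $\mathbf x,\mathbf y$ be the centered versions of the vectors $(x_i)$ and $(y_{\sigma(i)})$. Centering the rows and columns of a matrix does not increase its Frobenius norm. Therefore
$$\tfrac12|\mathbf x-\mathbf y|^2\,|\mathbf x+\mathbf y|^2\le\|\mathbf x\mathbf x^\top-\mathbf y\mathbf y^\top\|_F^2=O(n^{2-c}).$$
After reflecting the second sample if necessary, which preserves $\mathcal E_K$, this gives $n^{-1}\sum_i(x_i-y_{\sigma(i)})^2=O(n^{-c})$ with a smaller $c$. The same bound holds for the identity by Step 1.

By Markov's inequality, all but a polynomially small part of $\pi_\sigma$ and of $\pi_{\rm id}$ lies polynomially close to the diagonal. Since $\mu$ has a bounded density, $\delta=O(n^{-c'})$ for some $c'>0$.

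Now $\ell\le\log n$, so Steps 2 and 3 give the inequality required in Lemma 7 whenever the right side of (13) is small. By (4), the samples are well spaced with probability tending to $1$. If $\beta>1$, every $K$ is allowed, and letting $K\to\infty$ gives $p_n\to1$. If $\beta=1$, a sufficiently small $K>0$ is allowed, and $\liminf p_n\ge\mathbb P(\xi<K)^4>0$. ∎

**Remark 8 (Scope, and relation to sliced GW).** The method of [5] uses $\alpha=2$. For two independent clouds drawn from nondegenerate Gaussian laws, every pair of projections falls under Theorem 5(d) with $\beta=2$, by affine invariance. So the fraction of directions in which sorting is exact tends to $1$ in probability. For slices with density proportional to $e^{-|x|^\beta}$, $\beta<1$, sorting is inexact with probability tending to $1$, although the two populations are identical.

Among compactly supported regular pairs, the theorem omits only borderline cases. If $\pi^+$ maximizes $\mathcal F$, it solves the linearized transport problem [8, Section 1.1.2]. Cyclical monotonicity along finer and finer subdivisions of the interval between $u$ and $v$ then gives $\iint_{\Delta_{T_0}(u,v)}g\ge0$. A pair outside (b) and (c) therefore has either a tie between a monotone and a non-monotone maximizer, or equality in one of these inequalities. We do not treat such pairs. We also do not determine the rate in (a), or whether $p_n$ converges when $\beta=1$.

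The last example gives further stable pairs for the two most common costs.

**Example 9 (Symmetric laws).** Let $\mu,\nu$ be any regular, compactly supported laws that are symmetric about $0$, so that $T_0$ is odd. We show that the pair is stable for $\alpha=2$ and for $\alpha=1$. Theorem 5(b) then gives $1-p_n=e^{-\Theta(n)}$.

**(a) Squared distance, $\alpha=2$.** Up to an additive constant,
$$\mathcal F=2\,\mathbb E X^2Y^2+4(\mathbb EXY)^2.$$
Both terms are maximized by $\pi^\pm$, and the second only by them, in agreement with [7]. Here $g(s,t)=4(st+\mathbb E_{\pi^+}XY)$, with $\mathbb E_{\pi^+}XY>0$. By oddness,
$$\iint_{\Delta_{T_0}(u,v)}st\,ds\,dt=\tfrac12\int_{|u|}^{|v|}s\,\big(T_0(v)^2-T_0(s)^2\big)\,ds\ge0.$$
So the integral of $g$ over every triangle is positive.

**(b) Distance, $\alpha=1$.** Write $|x-x'|$ as the measure of the set of points separating $x$ from $x'$. Up to an additive constant, this gives
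$$\mathcal F=\tfrac14\iint\big(\mathbb E\,\mathrm{sgn}(X-s)\,\mathrm{sgn}(Y-t)\big)^2ds\,dt,$$
where the integral is over the product of the supports.

Fix $s,t>0$ and put $p=\mathbb P(X>s)$, $q=\mathbb P(Y>t)$ and $b=1-2p-2q$. Assume $p\le q$, the other case being symmetric. Let $r$ range over the four numbers $\mathbb P(\pm X>s,\ \pm Y>t)$. The values of the integrand at the four points $(\pm s,\pm t)$ add up to
$$\sum_r(b+4r)^2=4b^2+8\sum_r r(b+2r)\le4b^2+16p(1-2q),$$
because $r\le p$ and $\sum r\le2p$.

The couplings $\pi^\pm$ attain equality. By continuity, every maximizer attains it for all $s,t$. When $p=q\in(0,1/2)$, equality forces the four numbers $r$ to form $p$ times a permutation matrix. By continuity the permutation does not depend on $p$, so the maximizer is $\pi^+$ or $\pi^-$.

Finally, let $H(s)=\mu((-\infty,s])-\frac12$. Then
$$g(s,T_0(s'))=1-2|H(s)-H(s')|,$$
which is positive when $s$ and $s'$ have the same sign. When their signs differ, change the sign of the one with the smaller modulus. This operation is injective, preserves the measure $ds\,dT_0(s')$, and keeps the point inside the triangle. The values of $g$ at a point and at its image add up to $2-4\max(|H(s)|,|H(s')|)>0$. So the integral of $g$ over every triangle is positive.
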